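\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ncut}{\mathsf{ncut}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Pro}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Cluster-Preserving Sparsification with One-Sided Error}
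\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling a few edges at every node is a cheap way to sparsify a graph before clustering it. Sun and Zanetti showed that $O(n\log n/\lambda_{k+1})$ sampled edges preserve $k$ clusters, up to a factor of $O(k)$ in their conductance, and this factor has since become part of the definition of a cluster-preserving sparsifier. It is caused by the inter-cluster edges that are sampled and scaled up. The ones that are missed do no harm. We ask whether a sampler can be made to err only in the harmless direction.

We show that it can. From $\tO(n/(\eps^2\eta))$ random neighbours we build a sparsifier whose Laplacian is at most $1+\eps$ times that of the input, and whose only additive error comes from discarding an $\eta$ fraction of each node's degree. This replaces the factor $O(k)$ by $1+\eps$, for all sets at once. The algorithm takes $O(\log^2 n)$ distributed rounds, and we prove that $\Omega(\log n/\log\log n)$ rounds are needed. As a consequence, $\tO(n/(\eps^4\lambda_{k+1}))$ samples determine a $(1+\eps)$-approximate normalised cut and a $(2+\eps)$-approximate partition for the $k$-way expansion, however small the optimal values are. For fixed $k\geq 6$, beating the factor $2$ requires $\Omega(n^2)$ queries.

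\medskip
\textbf{Keywords:} graph sparsification, graph clustering, sublinear algorithms, distributed computing
\end{abstract}

\section{Introduction}

Many graphs that one wishes to cluster are too dense to be read in full, or are stored in a network where it is too expensive to use every link. A spectral sparsifier cannot be built under these constraints, since to preserve every cut one has to find the single edge joining two large cliques. Sun and Zanetti~\cite{SZ19} observed that for clustering this edge need not be found: losing it only makes the cliques easier to separate. Their sampler usually does lose it. When it happens to keep such an edge, however, it multiplies the weight by a large factor, and the clusters become harder to separate. In this paper we ask whether the second kind of error can be avoided altogether. Can an algorithm that sees only a few edges per node return a sparsifier that may lose a little connectivity, but never invents any?

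\subsection{Structure of Clusters}

Let $G=(V,E,w)$ be an undirected graph with $n$ nodes, positive edge weights and degrees $d_u>0$. The volume and the conductance of a nonempty set $S$ are
\[
\vol_G(S)\triangleq\sum_{u\in S}d_u,\qquad \phi_G(S)\triangleq\frac{w(S,V\setminus S)}{\vol_G(S)}.
\]
A partition of $V$ into nonempty sets $A_1,\dots,A_k$ is usually judged by its \emph{normalised cut} $\ncut_G(A_1,\dots,A_k)\triangleq\sum_i\phi_G(A_i)$, or by its \emph{expansion} $\max_i\phi_G(A_i)$. The smallest possible expansion is denoted by $\rho_G(k)$. Let $\lambda_1\leq\dots\leq\lambda_n$ be the eigenvalues of the normalised Laplacian of $G$. Following Peng et al.~\cite{PSZ17}, we regard $G$ as having $k$ well-defined clusters when the gap
\[
\Upsilon_G(k)\triangleq\frac{\lambda_{k+1}}{\rho_G(k)}
\]
is large, or infinite.

Let $S_1,\dots,S_k$ attain $\rho_G(k)$. The algorithm of~\cite{SZ19} samples $O(n\log n/\lambda_{k+1})$ edges in $O(1)$ rounds. With probability $0.99$, the resulting graph $H$ satisfies
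\begin{equation}\label{eq:sz}
\phi_H(S_i)=O(k\cdot\phi_G(S_i))\ \text{ for all } i,\qquad \Upsilon_H(k)=\Omega(\Upsilon_G(k)/k).
\end{equation}
Thus every gap assumption has to be strengthened by a factor of $k$ before it can be used on $H$. Moreover, \eqref{eq:sz} does not say how the conductances of a partition found in $H$ compare with the optimal ones in $G$.

\subsection{Our Results}

Our algorithm knows the degrees, and otherwise accesses $G$ only through \emph{probes}: a probe at $u$ returns the neighbour $v$ with probability $w(u,v)/d_u$. We assume that any two degrees are within a factor $n^{O(1)}$ of each other. This assumption is needed only for the bounds on time and communication (see Remark~\ref{rem:weights}). We write $L_G$ for the combinatorial Laplacian and $D$ for the degree matrix of $G$, and $\tO$ hides powers of $\log n$.

Our first result answers the question above for every graph, with no assumption on its clusters.

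\begin{theorem}\label{thm:main}
There is an algorithm that, given $G$ and $\eps,\eta\in(0,1/2]$, returns a reweighted subgraph $H$ of $G$ such that the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item There is a subgraph $G_0$ of $G$, in which every node $u$ has degree at most $\eta d_u$, such that
\begin{equation}\label{eq:main}
(1-\eps)L_G\ \preceq\ L_H+L_{G_0}\ \preceq\ (1+\eps)L_G.
\end{equation}
In particular,
\begin{equation}\label{eq:onesided}
(1-\eps)L_G-2\eta D\ \preceq\ L_H\ \preceq\ (1+\eps)L_G.
\end{equation}
\item The number of probes, the number of edges of $H$ and the running time are $\tO(n/(\eps^2\eta))$.
\item In the distributed setting the algorithm takes $O(\log^2 n)$ rounds, uses messages of $O(\log n)$ words, and sends $\tO(n/(\eps^2\eta))$ words in total.
\end{enumerate}
\end{theorem}

The point of \eqref{eq:onesided} is that its right-hand side has no additive term. Even the cuts that are far too sparse to be estimated from the sample are never overestimated by more than a factor $1+\eps$. For constant $\eps$ the number of probes is optimal up to logarithmic factors (Proposition~\ref{prop:probes}). The number of edges can be reduced to $O(n\log n/\eps^2)$ by applying~\cite{SS11} to $H$, which replaces $\eps$ by $3\eps$ in \eqref{eq:main}.

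In the next two statements $\eps$ is below a small absolute constant, and all hidden constants are absolute. The first one removes the factor $k$ from \eqref{eq:sz}.

\begin{corollary}\label{cor:cluster}
Let $H$ satisfy the first statement of Theorem~\ref{thm:main} with $\eta\leq\eps\lambda_{k+1}$. Then:
\begin{enumerate}
\item $\phi_H(S)\leq(1+O(\eps))\,\phi_G(S)$ for every set $S$;
\item $\lambda_j(H)\leq(1+O(\eps))\lambda_j(G)$ for every $j$, and $\lambda_j(H)\geq(1-O(\eps))\lambda_j(G)$ for every $j>k$;
\item $\Upsilon_H(j)\geq(1-O(\eps))\,\Upsilon_G(j)$ for every $k\leq j<n$.
\end{enumerate}
\end{corollary}

Our second result carries partitions of $H$ back to $G$. It makes no assumption on the gap $\Upsilon_G(k)$, on the sizes of the clusters, or on how the partition was found.

\begin{theorem}\label{thm:transfer}
Let $H$ satisfy the first statement of Theorem~\ref{thm:main} with $\eta\leq\eps^2\lambda_{k+1}$, and let $\alpha\geq1$.
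\begin{enumerate}
\item A $k$-way partition whose normalised cut is within a factor $\alpha$ of optimal in $H$ is within a factor $(1+O(\eps))\,\alpha$ of optimal in $G$.
\item Every set $S$ satisfies
\[
\phi_G(S)\leq(1+O(\eps))\big(\phi_H(S)+\rho_G(k)\big).
\]
Hence a $k$-way partition whose expansion is within a factor $\alpha$ of optimal in $H$ is within a factor $(1+O(\eps))(\alpha+1)$ of optimal in $G$.
\end{enumerate}
\end{theorem}

With unlimited computation on $H$, therefore, $\tO(n/(\eps^4\lambda_{k+1}))$ probes give the approximation factors $1+\eps$ and $2+\eps$. The optimal \emph{values} cannot be approximated at all with this many probes. Indeed, it takes $\Omega(n^2)$ queries to tell two disjoint cliques from two cliques joined by a pair of edges, although $\lambda_3=\Omega(1)$ in both cases (compare~\cite[Theorem~12]{Lee14}).

For an efficient application, take $k=2$. A sweep over an approximate second eigenvector of $H$ takes nearly-linear time~\cite{ST14}, and gives a bipartition of expansion $O(\sqrt{\lambda_2(H)})$ in $H$. By the results above and Cheeger's inequality, its expansion in $G$ is $O(\sqrt{\lambda_2(G)})$. So, given a constant-factor estimate of $\lambda_3$, a Cheeger cut can be found in time $\tO(n/\lambda_3)$, however small $\lambda_2$ is.

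Our last two results are lower bounds. The first shows that the factor $k$ in \eqref{eq:sz} is the price of using a constant number of rounds.

\begin{theorem}\label{thm:rounds}
For every large enough $k$ and every $r\geq1$, there is an unweighted regular graph $G$ with $n=k^{\Theta(r)}$ nodes, $\lambda_{k+1}\geq1/2$ and unique optimal clusters $S_1,\dots,S_k$, for which the following holds. Suppose that an $r$-round distributed algorithm returns, with probability at least $0.9$, a reweighted subgraph $H$ that has at most $sn$ edges and preserves every degree within a factor of $2$. Then with probability at least $0.8$ some cluster satisfies
\[
\phi_H(S_i)=\Omega(k/s)\cdot\phi_G(S_i).
\]
\end{theorem}

For $r=O(1)$ and $s=O(\log n)$, which covers the algorithm of~\cite{SZ19}, the loss is $\Omega(k/\log k)$. Taking $k$ to be a large constant power of $r$ shows that a constant loss with $\tO(n)$ edges needs $\Omega(\log n/\log\log n)$ rounds. The second lower bound shows that the factor $2$ obtained from Theorem~\ref{thm:transfer} is optimal.

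\begin{theorem}\label{thm:two}
Fix $k\geq6$ and $\gamma>0$. Finding a $k$-way partition of expansion at most $(2-\gamma)\rho_G(k)$ with probability at least $1/2$ requires $\Omega(n^2)$ degree, neighbour and adjacency queries, even for unweighted graphs with $\lambda_{k+1}=\Omega(1)$.
\end{theorem}

\subsection{Related Work}

Sampling by degrees was introduced by Spielman and Teng~\cite{ST11} for expanders, and applied to clustered graphs in~\cite{SZ19}. Macgregor and Sun~\cite{MS23} implement it for similarity graphs, and Laenen and Sun~\cite{LS24} for growing graphs. Both papers include the factor $O(k)$ in the definition of a cluster-preserving sparsifier. He et al.~\cite{HDK25} analyse uniform sampling of well-clustered graphs. The closest result to Theorem~\ref{thm:transfer} is~\cite[Lemma~3.2]{LS24}: if $\Upsilon_G(k)=\Omega(k)$, then spectral clustering on the sample returns sets of conductance $O(k^2\rho_G(k)/\lambda_{k+1})$ in $G$.

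Lee~\cite{Lee14} and Agarwal et al.~\cite{AKLP22} build sparsifiers in sublinear time by overlaying an expander on the input. Their additive error points in the opposite direction to ours: it fills in sparse cuts, and so it can destroy a large gap. (For unweighted graphs it is proportional to $|S|$ rather than $\vol_G(S)$, so neither guarantee implies the other.) Lee's algorithm for the sparsest cut needs a number of queries inversely proportional to the optimum, which is quadratic in $n$ for two cliques joined by an edge. Ridge sparsifiers~\cite{CKLV18} and additive sparsifiers~\cite{BST19} have additive error on both sides. We know of no earlier sublinear algorithm that achieves \eqref{eq:onesided}. Full spectral sparsifiers can be computed in polylogarithmically many rounds~\cite{KX16}, but by communicating along every edge.

Our construction uses several known ideas. Kapralov and Panigrahy~\cite{KP12} bound effective resistances through short paths in random subgraphs. Baumann and Z\"ocklein~\cite{BZ26} detect such paths by a vote among low-diameter decompositions~\cite{MPX13}, and we use the same test. Both of these algorithms read the whole graph. Our Lemma~\ref{lem:complete} is a leave-one-out argument in the style of Karger et al.~\cite{KKT95} and Cohen et al.~\cite{CLM15}. The latter paper is the closest to Theorem~\ref{thm:main}: it shows that a uniform sample of the rows of a matrix overestimates leverage scores, and approximates the matrix after a small part is scaled down. That part is small only in total. For a graph it could contain every edge leaving some small set, and then $\lambda_{k+1}$ would collapse. We need the loss to be small at every node, and obtain this by a doubling rule reminiscent of Clarkson's reweighting~\cite{Cla95}.

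Lemma~\ref{lem:trace} has the form of a projection-cost preserving sketch~\cite{CEM15}, but concerns the bottom of the spectrum. That a good solution can be found without learning its value is familiar from active regression~\cite{CP19}. Our lower bounds use the standard devices of large girth, as in~\cite{DGPV08}, and of hidden edge switches, as in~\cite{Lee14}.

\subsection{Organisation}

Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:sparse} presents the sparsifier and proves Theorem~\ref{thm:main}. Section~\ref{sec:cluster} proves Corollary~\ref{cor:cluster} and Theorem~\ref{thm:transfer}, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

For an edge $e=\{u,v\}$ let $b_e\triangleq\mathbf 1_u-\mathbf 1_v$, with either sign. The Laplacian of $G$ is $L_G\triangleq\sum_e w(e)\,b_eb_e\T$, so that $x\T L_Gx=\sum_{\{u,v\}\in E}w(u,v)(x_u-x_v)^2$. In a multigraph every copy of an edge contributes a term. We write $X\preceq Y$ if $Y-X$ is positive semidefinite. Every Laplacian is at most twice its degree matrix in this order, which is why \eqref{eq:main} implies \eqref{eq:onesided}.

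The normalised Laplacian is $\calL\triangleq D^{-1/2}L_GD^{-1/2}$. For a set $S$ let $\chi_S\triangleq D^{1/2}\mathbf 1_S/\sqrt{\vol_G(S)}$. This is a nonnegative unit vector with $\chi_S\T\calL\chi_S=\phi_G(S)$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $d_u$, $D$ and $\lambda_j$ refer to $G$ unless we say otherwise, while $\phi_H$ and $\lambda_j(H)$ are defined with the degrees of $H$.

In the distributed setting the nodes communicate along the edges of $G$ in synchronous rounds. A node knows $n$, the parameters, its own identifier and the weights of its incident edges, and has private randomness. It makes a probe by sending a message along a random incident edge. As in~\cite{SZ19}, a word holds an identifier or a real number. The weight of an edge in $H$ is determined by the final states of its two endpoints.

\section{Sparsifiers with One-Sided Error}\label{sec:sparse}

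Two examples explain the design of the algorithm. First, join $k$ cliques of size $k$ in a ring by single edges. Sampling by degrees is likely to keep one of these edges, with weight about $k/\log k$. To prevent this, we should scale up a sampled edge only if we have independent evidence that its endpoints are well connected, and discard it otherwise.

Second, take $k$ separate clusters whose nodes have enormous degrees. Add a node $z$ with a unit edge to each cluster, and an edge of weight $k$ to a pendant node. The unit edges are bridges, so they cannot be scaled up. They carry half of the degree of $z$, so most of them cannot be discarded either. Hence $z$ has to make $\Omega(k)$ probes. Our algorithm lets each node find out how many probes it needs, and we show that only a few nodes need many.

\subsection{Algorithm Description}

Let $h\triangleq\lceil C\ln n\rceil$ for a large absolute constant $C$. A \emph{class} is a nonempty set of the form $\{u: 2^j\leq d_u<2^{j+1}\}$ with $j\in\mathbb Z$. There are $O(\log n)$ classes.

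A \emph{trial} is specified by a subset $U$ of one class and a number $t\geq1$. Every $u\in U$ makes an independent Poisson number of probes with mean $t$. Let $B$ be the unweighted multigraph on $V$ with one edge for each probe. Every node $x\in V$ then draws an independent exponential \emph{shift} $\delta_x$ of rate $1/20$. As in~\cite{MPX13}, the \emph{centre} of a node $v$ is
\[
c(v)\triangleq\operatorname*{arg\,max}_{x\in V}\ \big(\delta_x-\dist_B(x,v)\big).
\]
Almost surely no two shifts differ by an integer, so there are no ties. The algorithm consists of two steps.

\medskip
\textbf{The \textsc{Budgeting} step:} Initially all nodes are \emph{active}. In phase $i=0,1,\dots,\lfloor\log_2n\rfloor$ we set $t\triangleq2^i\cdot80/\eta$, and treat all classes in parallel as follows. Let $U$ be the set of active nodes of the class.
\begin{enumerate}
\item Run $h$ independent trials for $(U,t)$, and let every node store its centres. For $u\in U$ and a neighbour $v$ of $u$, the pair $(u,v)$ \emph{passes} if $c(u)=c(v)$ in at least $2h/3$ of these trials. Otherwise it \emph{fails}.
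\item Every $u\in U$ makes $\lceil h/\eta\rceil$ fresh probes. If at most an $\eta/2$ fraction of them give failing pairs, then $u$ \emph{retires} with budget $t_u\triangleq t$, and is no longer active.
\end{enumerate}
The algorithm gives up if a node is still active at the end. An edge $\{u,v\}$ is \emph{accepted} if $(u,v)$ passed in the phase in which $u$ retired, or $(v,u)$ passed in the phase in which $v$ retired. This is defined for every edge of $G$, probed or not, and it can be decided from what the two endpoints have stored.

\medskip
\textbf{The \textsc{Sampling} step:} Every node $u$ makes $s_u\triangleq\lceil h^2t_u/\eps^2\rceil$ fresh probes. Starting from the empty graph $H$, each probe that returns an accepted edge $e=\{u,v\}$ adds
\[
\omega_e\triangleq\left(\frac{s_u}{d_u}+\frac{s_v}{d_v}\right)^{-1}
\]
to the weight of $e$ in $H$. All other probes are ignored.

\subsection{Analysis of the Algorithm}

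The graph $G_0$ of Theorem~\ref{thm:main} will consist of the edges that are not accepted. The proof rests on two properties of a trial:
\begin{enumerate}
\item An edge whose endpoints often share a centre has low effective resistance in $G$, so it is safe to scale it up.
\item The edges whose endpoints do not usually share a centre have total probing probability $O(n/t)$, whatever $U$ is. So the bound on the number of active nodes halves whenever the budget doubles.
\end{enumerate}
We use the following form of the matrix Bernstein inequality.

\begin{lemma}[\cite{Tro12}]\label{lem:bernstein}
Let $X_j$ be finitely many independent random symmetric $n\times n$ matrices with $0\preceq X_j\preceq\kappa I$ and $\sum_j\Ex{X_j}\preceq I$. Then for $0<\eps\leq1$,
\[
\Pro{\Big\|\sum_j(X_j-\Ex{X_j})\Big\|>\eps}\leq2n\exp\left(-\frac{\eps^2}{3\kappa}\right).
\]
\end{lemma}

We also need three facts about centres. They are standard consequences of the construction in~\cite{MPX13}, and we include the short proofs. Given the shifts, call a copy of an edge of $B$ \emph{pivotal} if deleting it changes the centre of some node.

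\begin{lemma}\label{lem:centres}
For every fixed multigraph $B$ the following hold.
\begin{enumerate}
\item Every node $v$ satisfies $\dist_B(c(v),v)\leq\delta_{c(v)}$.
\item If $u$ and $v$ are adjacent in $B$, then $\Pro{c(u)\neq c(v)}\leq1/10$.
\item At most $n$ edges of $B$ are pivotal.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement holds because $\delta_{c(v)}-\dist_B(c(v),v)\geq\delta_v\geq0$.

For the second, let $Z_x\triangleq\delta_x-\dist_B(x,u)$ for $x$ in the component of $u$, and let $M_x\triangleq\max_{y\neq x}Z_y$. Replacing $u$ by $v$ changes each $Z_x$ by at most $1$. So $c(u)=c(v)$ whenever $Z_x>M_x+2$ for some $x$. For every real $a$ we have $\Pro{\delta_x>a+2}\geq\mathrm e^{-1/10}\,\Pro{\delta_x>a}$, and $M_x$ is independent of $\delta_x$. Hence
\[
\Pro{c(u)=c(v)}\geq\sum_x\Pro{Z_x>M_x+2}\geq\mathrm e^{-1/10}\sum_x\Pro{Z_x>M_x}=\mathrm e^{-1/10}\geq\frac9{10}.
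\]

For the third, let every node $v\neq c(v)$ mark the first edge $\{v,v'\}$ of a shortest path to $c(v)$. Then $c(v')=c(v)$, since a node that beats $c(v)$ at $v'$ would also beat it at $v$. So the marked edges, of which there are at most $n$, contain a shortest path from every node to its centre. Deleting an unmarked edge preserves these paths and decreases no distance, and therefore changes no centre.
\end{proof}

In the next two lemmas we fix $(U,t)$, and write $\pi(u,v)$ for the probability that $c(u)=c(v)$ in one trial.

\begin{lemma}\label{lem:sound}
If $u\in U$ and $\pi(u,v)\geq1/2$, then every $x\in\R^V$ satisfies
\[
(x_u-x_v)^2\leq\frac{32\,h\,t}{d_u}\cdot x\T L_Gx.
\]
\end{lemma}

\begin{proof}
Some shift exceeds $h$ with probability at most $n\mathrm e^{-h/20}\leq1/4$. By Lemma~\ref{lem:centres}, with probability at least $1/4$ the multigraph $B$ therefore contains a path from $u$ to $v$ with at most $2h$ edges. In that case $(x_u-x_v)^2\leq2h\cdot x\T L_Bx$ by the Cauchy--Schwarz inequality. Since $x\T L_Bx$ is always nonnegative,
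\[
\frac{(x_u-x_v)^2}{4}\leq2h\cdot\Ex{x\T L_Bx}
=2h\sum_{a\in U}\sum_{b\sim a}\frac{t\,w(a,b)}{d_a}(x_a-x_b)^2
\leq2h\cdot\frac{4t}{d_u}\cdot x\T L_Gx.
\]
The last step uses that $d_a\geq d_u/2$ for $a\in U$, and that each edge appears at most twice in the sum.
\end{proof}

\begin{lemma}\label{lem:complete}
It holds that
\[
\sum_{u\in U}\ \sum_{v\sim u:\ \pi(u,v)<4/5}\frac{w(u,v)}{d_u}\leq\frac{10n}{t}.
\]
\end{lemma}

\begin{proof}
For $u\in U$ and $v\sim u$, let $N_{uv}$ be the number of probes at $u$ that return $v$. These are independent Poisson variables with means $\mu_{uv}=t\,w(u,v)/d_u$. Let $q_{uv}$ be the probability that adding one more copy of $\{u,v\}$ to $B$, with the same shifts, changes some centre.

A Poisson variable $N$ with mean $\mu$ satisfies $\Ex{Ng(N)}=\mu\,\Ex{g(N+1)}$ for every bounded $g$. Apply this to $N_{uv}$, conditioning on the shifts and on the other counts, with $g$ the indicator that the copies counted by $N_{uv}$ are pivotal. It shows that the expected number of pivotal edges among these copies is $\mu_{uv}q_{uv}$. By the third statement of Lemma~\ref{lem:centres},
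\begin{equation}\label{eq:pivot}
\sum_{u\in U}\sum_{v\sim u}\mu_{uv}q_{uv}\leq n.
\end{equation}
If $u$ and $v$ have different centres in $B$, then either the added edge changes some centre, or they still have different centres after it is added. The second statement of Lemma~\ref{lem:centres} thus gives $1-\pi(u,v)\leq q_{uv}+1/10$. So $\pi(u,v)<4/5$ implies $q_{uv}>1/10$, and the lemma follows from \eqref{eq:pivot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the \textsc{Budgeting} step. Consider one class in one phase, and condition on the earlier phases, so that $U$ is fixed. For $u\in U$, let $f_u$ be the sum of $w(u,v)/d_u$ over the failing pairs $(u,v)$. We require that:
\begin{enumerate}
\item[(a)] every pair with $\pi(u,v)\geq4/5$ passes, and every pair with $\pi(u,v)<1/2$ fails;
\item[(b)] every node with $f_u\leq\eta/4$ retires, and no node with $f_u>\eta$ retires;
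\item[(c)] in every trial, all shifts are at most $h$ and every node makes at most $ht$ probes.
\end{enumerate}
By Chernoff bounds and the tails of the exponential and Poisson distributions, each requirement is violated for a given pair, node or trial with probability at most $n\mathrm e^{-\Omega(h)}$. For (b) we first condition on the trials, which determine $f_u$. If $C$ is large enough, then (a)--(c) hold for all classes and phases with probability at least $1-1/(2n)$. We assume this from now on.

Let $U'$ be the set of nodes of the class that remain active after phase $i$. By (b), (a) and Lemma~\ref{lem:complete},
\[
|U'|\cdot\frac\eta4\leq\sum_{u\in U}f_u\leq\frac{10n}{t}=\frac{\eta n}{8\cdot2^i}.
\]
Hence $|U'|\leq n/2^{i+1}$. It follows that every node retires, and that
\begin{equation}\label{eq:budget}
|U|\cdot t\leq80n/\eta\qquad\text{for every class in every phase.}
\end{equation}
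Let $G_0$ consist of the edges that are not accepted. Every edge of $G_0$ at $u$ gave a failing pair $(u,v)$ when $u$ retired. By (b), the degree of $u$ in $G_0$ is at most $\eta d_u$.

Next we condition on the whole \textsc{Budgeting} step and analyse the \textsc{Sampling} step. An edge $e=\{u,v\}$ is returned by $w(e)(s_u/d_u+s_v/d_v)=w(e)/\omega_e$ probes in expectation, so $\Ex{L_H}=L_G-L_{G_0}$. If $e$ is accepted, then (a) and Lemma~\ref{lem:sound} give
\[
b_eb_e\T\preceq32h\left(\frac{t_u}{d_u}+\frac{t_v}{d_v}\right)L_G,
\qquad\text{and hence}\qquad
\omega_e\,b_eb_e\T\preceq\frac{32\eps^2}{h}\,L_G.
\]
Let $W$ be the square root of the pseudoinverse of $L_G$. For the $j$th probe, let $X_j\triangleq\omega_eWb_eb_e\T W$ if it returns an accepted edge $e$, and let $X_j\triangleq0$ otherwise. These matrices satisfy the hypotheses of Lemma~\ref{lem:bernstein} with $\kappa=32\eps^2/h$. Therefore
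\[
\|W(L_H+L_{G_0}-L_G)W\|\leq\eps
\]
except with probability $2n\mathrm e^{-h/96}\leq1/(2n)$. Both $L_H$ and $L_{G_0}$ vanish on the kernel of $L_G$, so this is \eqref{eq:main}.

It remains to bound the cost. There are $O(\log^2n)$ pairs of a class and a phase. By (c) and \eqref{eq:budget}, the \textsc{Budgeting} step makes $O(n\log^4n/\eta)$ probes, and $\sum_ut_u=O(n\log^2n/\eta)$. So the \textsc{Sampling} step makes $O(n\log^4n/(\eps^2\eta))$ probes.

To compute the centres of a trial, let each node $x$ start a breadth-first search of $B$ at time $h-\delta_x$, crossing one edge per unit of time. A node adopts the first search that reaches it, possibly its own, and forwards only that one. This is correct because every node has a shortest path to its centre on which all nodes have the same centre. Sequentially this is one shortest-path computation. In the network it takes $O(h)$ rounds and $O(1)$ words per edge of $B$, if messages carry their arrival times. A node that is isolated in $B$ is its own centre and does nothing.

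All trials of a phase run in parallel, and repeated probes of an edge are merged into one message. An edge takes part in the trials of at most two classes, so it carries $O(h)$ words per round. Deciding whether a probed pair passes, or whether a probed edge is accepted and what $\omega_e$ is, takes $O(1)$ rounds and $O(h)$ words and time. Thus there are $O(h\log n)=O(\log^2n)$ rounds, and the time and communication are $\tO(n/(\eps^2\eta))$.
\end{proof}

\begin{remark}\label{rem:weights}
The first statement of the theorem and the bound on the number of probes hold for arbitrary degrees, if we allow polynomial time. Put all nodes in one class, and give each edge probed by $u$ in a trial the weight $d_u/t$ in $B$. Replace the event $c(u)=c(v)$ by the event that the effective resistance between $u$ and $v$ in $B$ is at most $t/d_u$. On this event $(x_u-x_v)^2\leq(t/d_u)\,x\T L_Bx$, and $\Ex{L_B}\preceq2L_G$. So Lemma~\ref{lem:sound} holds with $4$ in place of $32h$. If the event fails, then a further copy of the edge, of weight $d_u/t$, would have leverage score (weight times effective resistance) above $1/2$. Leverage scores sum to at most $n$, so the Poisson identity gives $\sum\mu_{uv}(1-\pi(u,v))\leq2n$, which implies Lemma~\ref{lem:complete}. The rest of the proof is unchanged.
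\end{remark}

\section{Graph Clustering on the Sparsifier}\label{sec:cluster}

This section is deterministic, and uses only the first statement of Theorem~\ref{thm:main}. Under either of our assumptions on $\eta$ we have $\eta\leq2\eps$, because $\lambda_{k+1}\leq2$. The diagonal entries of \eqref{eq:onesided} then show that the degree matrix of $H$ satisfies
\begin{equation}\label{eq:degrees}
(1-5\eps)D\preceq D_H\preceq(1+\eps)D.
\end{equation}

\subsection{From the Graph to the Sparsifier}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
By \eqref{eq:onesided} and \eqref{eq:degrees}, every nonzero $x$ satisfies
\[
\frac{x\T L_Hx}{x\T D_Hx}\leq\frac{1+\eps}{1-5\eps}\cdot\frac{x\T L_Gx}{x\T Dx}.
\]
Taking $x=\mathbf 1_S$ gives the first statement, and the Courant--Fischer theorem gives the upper bounds on $\lambda_j(H)$. For $j>k$, take a subspace of dimension $n-j+1$ on which $x\T L_Gx\geq\lambda_j\,x\T Dx$. Since $\eta\leq\eps\lambda_j$, on this subspace
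\[
x\T L_Hx\geq(1-3\eps)\lambda_j\,x\T Dx\geq\frac{1-3\eps}{1+\eps}\,\lambda_j\,x\T D_Hx,
\]
which gives the lower bounds. The third statement follows from the first two.
\end{proof}

\subsection{From the Sparsifier to the Graph}

Now assume that $\eta\leq\eps^2\lambda$, where $\lambda\triangleq\lambda_{k+1}$. The unknown graph $G_0$ may contain every edge between the clusters, so its contribution to the cost of a partition is not negligible. We show that this contribution is nearly the same for all good partitions. Define
\[
\calM\triangleq D^{-1/2}L_HD^{-1/2},\qquad\calR\triangleq D^{-1/2}L_{G_0}D^{-1/2}.
\]
Then
\begin{equation}\label{eq:norm}
(1-\eps)\calL\preceq\calM+\calR\preceq(1+\eps)\calL,\qquad0\preceq\calR\preceq\calL,\qquad\|\calR\|\leq2\eps^2\lambda.
\end{equation}
By \eqref{eq:degrees}, every set $S$ satisfies
\begin{equation}\label{eq:phiH}
(1-5\eps)\phi_H(S)\leq\chi_S\T\calM\chi_S\leq(1+\eps)\phi_H(S).
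\end{equation}
Let $\Pi$ be the orthogonal projection on the span of the bottom $k$ eigenvectors of $\calL$, so that $\calL\succeq\lambda(I-\Pi)$.

\begin{lemma}\label{lem:trace}
Let $\Delta\triangleq\tr(\Pi\calR)\geq0$. Every orthogonal projection $Q$ of rank $k$ satisfies
\[
(1-5\eps)\tr(Q\calL)\leq\tr(Q\calM)+\Delta\leq(1+5\eps)\tr(Q\calL).
\]
\end{lemma}

\begin{proof}
Let $\theta\triangleq\tr(Q\calL)$. Since $Q$ and $\Pi$ have the same rank,
\[
\|Q-\Pi\|_F^2=2\tr(Q(I-\Pi))\leq2\theta/\lambda.
\]
We have $\tr(Q\calR)=\|\calR^{1/2}Q\|_F^2$ and $\Delta=\|\calR^{1/2}\Pi\|_F^2$. The triangle inequality and \eqref{eq:norm} give
\[
\left|\sqrt{\tr(Q\calR)}-\sqrt\Delta\right|\leq\|\calR\|^{1/2}\,\|Q-\Pi\|_F\leq2\eps\sqrt\theta.
\]
Moreover $\tr(Q\calR)\leq\theta$, and $\Delta\leq\tr(\Pi\calL)\leq\theta$ because $\Pi$ minimises this trace among projections of rank $k$. Hence $|\tr(Q\calR)-\Delta|\leq4\eps\theta$. By \eqref{eq:norm} we also have $|\tr(Q\calM)+\tr(Q\calR)-\theta|\leq\eps\theta$, and the lemma follows.
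\end{proof}

For the expansion we need to control the contribution of $G_0$ to a single set.

\begin{lemma}\label{lem:single}
Let $\rho\triangleq\rho_G(k)$. Every nonnegative unit vector $x$ satisfies
\[
x\T\calR x\leq\rho+O(\eps)\cdot\big(\rho+x\T\calL x\big).
\]
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_k$ attain $\rho$, and let $Q$ be the orthogonal projection on the span of the vectors $\chi_{S_i}$. For $y=\sum_ia_i\chi_{S_i}$, put $z_i\triangleq a_i/\sqrt{\vol_G(S_i)}$. Then
\begin{equation}\label{eq:span}
y\T\calL y=\sum_{i<j}w(S_i,S_j)(z_i-z_j)^2\leq2\sum_ia_i^2\,\phi_G(S_i)\leq2\rho\|y\|^2.
\end{equation}
If all the $a_i$ are nonnegative, then $(z_i-z_j)^2\leq z_i^2+z_j^2$, and \eqref{eq:span} holds without the factor $2$.

From \eqref{eq:span} we get $\|(I-\Pi)Q\|\leq\sqrt{2\rho/\lambda}$. The same bound holds for $\|(I-Q)\Pi\|$, since both norms equal $\sqrt{1-\sigma^2}$, where $\sigma$ is the $k$th largest singular value of $Q\Pi$. Writing $\varphi\triangleq x\T\calL x$, we obtain
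\[
\|x-Qx\|\leq\|(I-\Pi)x\|+\|(I-Q)\Pi x\|\leq\sqrt{\varphi/\lambda}+\sqrt{2\rho/\lambda}.
\]
The coefficients $\langle x,\chi_{S_i}\rangle$ of $Qx$ are nonnegative, so $\|\calR^{1/2}Qx\|^2\leq(Qx)\T\calL(Qx)\leq\rho$. Therefore
\[
\|\calR^{1/2}x\|\leq\sqrt\rho+\|\calR\|^{1/2}\,\|x-Qx\|\leq(1+2\eps)\sqrt\rho+\eps\sqrt{2\varphi}.
\]
Squaring, and using $2\sqrt{\rho\varphi}\leq\rho+\varphi$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
A partition $A_1,\dots,A_k$ defines the projection $Q=\sum_i\chi_{A_i}\chi_{A_i}\T$, and $\tr(Q\calL)$ is its normalised cut in $G$. Suppose that the partition is $\alpha$-approximate in $H$, and let $Q^*$ be the projection of a partition with optimal normalised cut in $G$. By \eqref{eq:phiH}, $\tr(Q\calM)\leq\alpha'\tr(Q^*\calM)$, where $\alpha'\triangleq\alpha(1+\eps)/(1-5\eps)\geq1$. Since $\Delta\geq0$, Lemma~\ref{lem:trace} gives
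\[
(1-5\eps)\tr(Q\calL)\leq\tr(Q\calM)+\Delta\leq\alpha'\big(\tr(Q^*\calM)+\Delta\big)\leq\alpha'(1+5\eps)\tr(Q^*\calL).
\]
This is the first statement.

For the second, apply \eqref{eq:norm}, \eqref{eq:phiH} and Lemma~\ref{lem:single} to $x=\chi_S$:
\[
(1-\eps)\phi_G(S)\leq x\T\calM x+x\T\calR x\leq(1+\eps)\phi_H(S)+\rho+O(\eps)\big(\rho+\phi_G(S)\big).
\]
Rearranging gives the bound on $\phi_G(S)$. The claim about partitions follows, because $\rho_H(k)\leq(1+O(\eps))\rho$ by Corollary~\ref{cor:cluster}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Number of Probes}

\begin{proposition}\label{prop:probes}
Let $\eps\leq1/2$ and $\eta\leq1/4$, and let $n$ be a multiple of $4$. An algorithm that uses only degrees and probes, and achieves the first statement of Theorem~\ref{thm:main} with probability at least $2/3$, makes $\Omega(n/\eta)$ probes in the worst case.
\end{proposition}

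\begin{proof}
Split the nodes into groups $\{a,b,c,d\}$. In each group, give $ab$ and $cd$ the weight $1-2\eta$. Add two \emph{light} edges of weight $2\eta$, which are either $ac,bd$ or $ad,bc$ according to an independent fair coin. All degrees are $1$ and all weights exceed $\eta$, so $G_0$ has no edges. By \eqref{eq:main} every group is then connected in $H$. As $H$ is a subgraph of $G$, it reveals all $n/4$ coins.

Each probe returns a light edge with probability $2\eta$. By Markov's inequality, $n/(100\eta)$ probes find a light edge in every group with probability at most $0.08$. Otherwise some coin has to be guessed. The success probability is therefore at most $0.58$.
\end{proof}

\subsection{Number of Rounds}

In Theorem~\ref{thm:rounds} messages may have any size. Every node independently receives a random identifier from $\{1,\dots,n^4\}$ and a random numbering of its incident edges, and the probabilities include these choices. We use the following result.

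\begin{lemma}[\cite{LPS88}]\label{lem:lps}
Let $p<q$ be primes congruent to $1$ modulo $4$. There is a connected $(p+1)$-regular graph with $\Theta(q^3)$ nodes and girth at least $2\log_pq$, whose second largest adjacency eigenvalue is at most $2\sqrt p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
For large $k$ there are such primes with $k/60\leq p\leq k/30$ and $p^{r+2}\leq q\leq2p^{r+2}$. Let $X$ be the graph of Lemma~\ref{lem:lps}. It has $N=k^{\Theta(r)}$ nodes, degree $d=p+1\leq k/27$ and girth at least $2r+4$. Take $k$ copies of $X$, with node sets $S_1,\dots,S_k$. Delete one edge $\{a_i,b_i\}$ from the $i$th copy, and add the \emph{links} $\{b_i,a_{i+1}\}$, with indices modulo $k$. The resulting graph $G$ is $d$-regular and has girth at least $2r+4$. Any two links are at distance at least $2r+3$.

We first check the cluster-structure. After the deletion, the second smallest eigenvalue of the combinatorial Laplacian of each copy is at least $d-2\sqrt p-2\geq d/2$. So $\lambda_{k+1}\geq1/2$, and a set that splits a copy cuts at least $d/4>2$ edges. Every other nonempty proper subset of $V$ cuts at least two links, and $\phi_G(S_i)=2/(dN)$. In a partition of expansion at most $2/(dN)$, every part therefore has at least $N$ nodes. So every part has exactly $N$ nodes and cuts two edges, which means that it is one of the $S_i$.

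The weight of an edge $e$ in $H$ depends only on the nodes within distance $r$ of $e$. These nodes induce the same tree for every $e$, and they are disjoint for different links. Hence the weights of all edges have the same distribution, and the weights of the $k$ links are independent.

Call an edge \emph{heavy} if its weight in $H$ is at least $d/(8s)$. When the algorithm succeeds, the total weight of $H$ is at least $nd/4$. The edges that are not heavy contribute at most $nd/8$, and no edge has weight above $2d$. So at least $n/16$ of the $nd/2$ edges are heavy. Consequently each edge is heavy with probability at least $0.9/(8d)\geq1/(9d)$, and some link is heavy with probability at least $1-\mathrm e^{-k/(9d)}\geq0.95$. With probability at least $0.85$ this happens and the algorithm succeeds. A cluster $S_i$ incident to a heavy link then satisfies
\[
\phi_H(S_i)\geq\frac{d/(8s)}{2dN}=\frac d{32s}\cdot\phi_G(S_i)=\Omega(k/s)\cdot\phi_G(S_i).\qedhere
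\]
\end{proof}

\subsection{Approximation Factor}

A neighbour query returns a specified entry of an adjacency list, and an adjacency query tells whether two given nodes are adjacent. In an unweighted graph, a probe can be simulated by one neighbour query.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $m\to\infty$. Take three \emph{large} cliques $K_1,K_2,K_3$ with $\lceil\sqrt3\,m\rceil$ nodes each, and $k-3$ \emph{small} cliques with $m$ nodes each. Add a node $z$ with two neighbours in each of three small cliques, and call this graph $G^\circ$. It has $n=\Theta(m)$ nodes. The large and small cliques have volumes $(3+o(1))m^2$ and $(1+o(1))m^2$.

For $j\in\{1,2,3\}$ we obtain a random graph $G_j$ as follows. From each of the two large cliques other than $K_j$, delete a uniformly random matching of three edges. Join the six affected nodes of one clique to those of the other by a random perfect matching. The new edges take the places of the deleted ones in the adjacency lists, so no degree changes.

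We claim that $\lambda_{k+1}(G_j)=\Omega(1)$. Let $x$ sum to zero on each of the $k$ cliques. On vectors of sum zero, the Laplacian of a clique with $m'$ nodes minus a matching is at least $(m'-2)I$, and the degrees of these nodes in $G_j$ are at most $m'$. Hence $\sum_{v\neq z}d_vx_v^2\leq2\,x\T L_{G_j}x$. For a neighbour $v$ of $z$ we also have $d_zx_z^2\leq12(x_z-x_v)^2+12x_v^2=O(x\T L_{G_j}x)$. The claim follows from the Courant--Fischer theorem.

Let $P_j$ be the partition into cliques in which $z$ joins $K_j$. In $G_j$ its large parts cut six edges each and its small parts at most two, so its expansion is $(2+o(1))/m^2$. Every other partition has expansion at least $(4-o(1))/m^2$:
\begin{itemize}
\item If it splits a clique, then some part has conductance $\Omega(1/m)$.
\item If $\{z\}$ is a part, then this part has conductance $1$.
\item Otherwise every part contains exactly one clique. The part containing $z$ cuts at least four edges if its clique is small, and twelve edges if its clique is large and different from $K_j$.
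\end{itemize}
So for large $m$, the only $(2-\gamma)$-approximate partition of $G_j$ is $P_j$.

Finally, fix the random bits of an algorithm that makes $o(m^2)$ queries, and run it on $G^\circ$. Each of its queries has a different answer in $G_j$ with probability $O(1/m^2)$. With probability $1-o(1)$, the algorithm therefore returns the same partition on $G_j$ as on $G^\circ$. That partition equals $P_j$ for at most one $j$. For a uniformly random $j$, the algorithm succeeds with probability at most $1/3+o(1)$.
\end{proof}

\begin{thebibliography}{CKLV18}
\small

\bibitem[AKLP22]{AKLP22} A.~Agarwal, S.~Khanna, H.~Li and P.~Patil. Sublinear algorithms for hierarchical clustering. In \emph{NeurIPS}, 2022.

\bibitem[BST19]{BST19} N.~Bansal, O.~Svensson and L.~Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. In \emph{FOCS}, 2019.

\bibitem[BZ26]{BZ26} Y.~Baumann and G.~Z\"ocklein. Parallel spectral graph sparsification via low diameter decompositions. arXiv:2607.25059, 2026.

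\bibitem[CEM$^+$15]{CEM15} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.

\bibitem[CKLV18]{CKLV18} D.~Calandriello, I.~Koutis, A.~Lazaric and M.~Valko. Improved large-scale graph learning through ridge spectral sparsification. In \emph{ICML}, 2018.

\bibitem[Cla95]{Cla95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.

\bibitem[CLM$^+$15]{CLM15} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

\bibitem[CP19]{CP19} X.~Chen and E.~Price. Active regression via linear-sample sparsification. In \emph{COLT}, 2019.

\bibitem[DGPV08]{DGPV08} B.~Derbel, C.~Gavoille, D.~Peleg and L.~Viennot. On the locality of distributed sparse spanner construction. In \emph{PODC}, 2008.

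\bibitem[HDK25]{HDK25} K.~He, P.~Drineas and R.~Khanna. Structure-aware spectral sparsification via uniform edge sampling. arXiv:2510.12669, 2025.

\bibitem[KKT95]{KKT95} D.~R. Karger, P.~N. Klein and R.~E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 42(2), 1995.

\bibitem[KP12]{KP12} M.~Kapralov and R.~Panigrahy. Spectral sparsification via random spanners. In \emph{ITCS}, 2012.

\bibitem[KX16]{KX16} I.~Koutis and S.~C. Xu. Simple parallel and distributed algorithms for spectral graph sparsification. \emph{ACM Trans. Parallel Comput.}, 3(2), 2016.

\bibitem[Lee14]{Lee14} Y.~T. Lee. Probabilistic spectral sparsification in sublinear time. arXiv:1401.0085, 2014.

\bibitem[LPS88]{LPS88} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8(3), 1988.

\bibitem[LS24]{LS24} S.~Laenen and H.~Sun. Dynamic spectral clustering with provable approximation guarantee. In \emph{ICML}, 2024.

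\bibitem[MPX13]{MPX13} G.~L. Miller, R.~Peng and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem[MS23]{MS23} P.~Macgregor and H.~Sun. Fast approximation of similarity graphs with kernel density estimation. In \emph{NeurIPS}, 2023.

\bibitem[PSZ17]{PSZ17} R.~Peng, H.~Sun and L.~Zanetti. Partitioning well-clustered graphs: spectral clustering works! \emph{SIAM J. Comput.}, 46(2), 2017.

\bibitem[SS11]{SS11} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem[ST11]{ST11} D.~A. Spielman and S.-H. Teng. Spectral sparsification of graphs. \emph{SIAM J. Comput.}, 40(4), 2011.

\bibitem[ST14]{ST14} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35(3), 2014.

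\bibitem[SZ19]{SZ19} H.~Sun and L.~Zanetti. Distributed graph clustering and sparsification. \emph{ACM Trans. Parallel Comput.}, 6(3), 2019. arXiv:1711.01262.

\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12(4), 2012.

\end{thebibliography}

\end{document}
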